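# The memory cost of conjunctive condition search in one pass

Claude

*Autonomous unpublished manuscript*

## Abstract

In Juba's conditional distribution search problem, one is given random labeled examples over $n$ Boolean attributes and seeks an event of non-negligible probability on which the label is almost always true. Disjunctive events are easy to find. Finding conjunctive events is at least as hard as learning DNF, so the evidence that they are hard rests on unproved assumptions. We prove an unconditional separation for algorithms that read polynomially many examples in a single pass, with unlimited computation.

Our results are as follows.

1. Fix any polynomial bound on the number of examples and any $\eta>0$. Let $\mu$ be at least inverse polynomial and at most a sufficiently small constant. Even if a conjunction of probability at least $\mu$ forces the label, finding *any* event with non-negligible probability and non-negligible advantage over the base rate requires $n^{2-\eta}/\mu$ bits of memory. For $k$-CNF conditions the bound is $n^{k+1-\eta}/\mu$.
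2. These bounds are optimal in $n$ and $\mu$ up to the factor $n^\eta$, since for constant error it suffices to store a sample of $O(n^{k+1}/\mu)$ bits. In the same range, a disjunctive condition of probability $\Omega(\mu/n)$ can be found with $O(\log n)$ bits.
3. For any polynomial bound on the number of examples and any $\eta>0$, one-pass PAC-learning of DNF with a sufficiently large *constant* number of terms requires $n^{2-\eta}$ bits.

## 1 Introduction

How much of a large data set must be *kept* in order to discover a rare event in it? Juba [9] argued that the benefit of big data lies in what it reveals about events of small probability $\mu$. He formalized their discovery as *conditional distribution search*. For disjunctive conditions, his elimination algorithm keeps one bit per literal and discards each example after reading it. Conjunctive conditions behave differently: he showed that an efficient algorithm for them would PAC-learn DNF, and asked whether their hardness could be based on weaker assumptions.

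Hardness is now known under several assumptions [3, 4, 5, 17]. Removing assumptions from a running-time lower bound would separate P from NP. We instead consider memory, the resource that the elimination algorithm uses so sparingly, and determine how much of it conjunctions need.

A sample of $O(n/\mu)$ examples suffices to identify a good conjunction, so $O(n^2/\mu)$ bits are enough. One might hope that a much longer stream would allow a much smaller memory. We show that no polynomial increase in the number of examples saves a polynomial factor of memory, once $\mu$ is below a constant depending on the two polynomials. The algorithm may compute anything it likes between examples, and its output need not be a conjunction. Thus Juba's positive result does not extend to conjunctions by any one-pass method that uses substantially less space than the sample itself.

Memory lower bounds of this kind were conjectured by Steinhardt, Valiant and Wager [16] and first proved by Raz [14], who showed that learning parities takes quadratic memory or exponentially many examples. The closest earlier results for Boolean formulas are of two kinds.

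- Kol, Raz and Tal [10] obtained superlinear memory bounds for DNF by a reduction from sparse parities. Garg, Raz and Tal [7] treated both sparse parities and sparse linear equations. These bounds have the form $n$ times the sparsity. For polynomial-size DNF the reduction uses logarithmic sparsity, so the bounds are nearly linear in $n$.
- Brown, Bun and Smith [1] proved nearly quadratic bounds for agnostic learning of several natural classes, including 2-DNF, when the number of examples is nearly minimal. Their bounds, like those of Dagan and Shamir [2], decay inversely with the length of the stream.

The dependence on label noise has also been studied for parities [6], and was recently settled [18]. For sparse parities these bounds still grow nearly linearly with $n$. To our knowledge, no bound of $n^{1+\Omega(1)}$ against arbitrary polynomial sample sizes was known for DNF, or for conjunctive conditions of constant probability.

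Our hard distribution multiplies a sparse parity by a sparse equation. The equation makes it necessary to combine many examples, and the parity makes each example expensive to remember. A hidden rare event then determines which examples carry any information, and this costs the factor $1/\mu$.

The analysis borrows several ideas. Following a truncated computation toward one target state is due to Raz [15] (see also [7]). Counting exceptional steps appears in Lyu, Tal, Wu and Yang [11]. Tracking the min-entropy left in a secret goes back to Nisan and Zuckerman [12]. The new ingredient is an induction on the length of the stream in which the two parts of the secret protect each other.

## 2 Disjunctive versus conjunctive conditions in bounded memory

We use the problem of [9], with no restriction on running time. Logarithms are base 2, and $k$ is a constant. A conjunction is a 1-CNF and a disjunction is a 1-DNF.

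**Definition 1 (Condition search)** *Let $\mathcal C$ be a class of conditions. We receive i.i.d. examples from a distribution on $\{0,1\}^n\times\{0,1\}$, whose last coordinate is the label $b$. We are promised that some $c^*\in\mathcal C$ has $\Pr[c^*=1]\ge\mu$ and $\Pr[b=1\mid c^*=1]=1$. With probability $1-\delta$ we must output a condition $h$ such that $\Pr[b=1\mid h=1]\ge 1-\epsilon$ and $\Pr[h=1]$ is at least inverse polynomial in $n$, $1/\mu$ and $1/(1-\epsilon)$. The algorithm is* proper *if $h\in\mathcal C$.*

**Definition 2 (One-pass algorithm)** *A one-pass algorithm with $M$ bits has at most $2^M$ states at each time, and a fixed initial state. Its next state is an arbitrary function of the time, the current state, the current example and a random string. Its output is an arbitrary function of the final state and the random string. The random string is not charged to its memory. A* program *is a deterministic one-pass algorithm, and its* length *is the number of examples it reads.*

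The upper bounds are routine.

**Proposition 3** *Proper condition search can be solved in one pass from $\mathrm{poly}(n,1/\mu,1/\epsilon,\log(1/\delta))$ examples*

1. *for $k$-CNF, with $O\big(\frac{n}{\mu\epsilon}(n^k+\log\frac1\delta)\big)$ bits, obtaining $\Pr[h=1]\ge\mu/4$;*
2. *for $k$-DNF, with $O\big(\log\frac{n}{\mu\epsilon\delta}\big)$ bits, obtaining $\Pr[h=1]=\Omega(\mu/n^k)$.*

**Proof:** Say that a condition *passes* on $m$ examples if it holds on at least $\mu m/2$ of them and on no negative one. By Chernoff bounds, $c^*$ fails with probability $\exp(-\Omega(\mu m))$. Likewise, a condition of probability below $\mu/4$ passes with probability $\exp(-\Omega(\mu m))$. A condition of probability at least $\mu/4$ and conditional error above $\epsilon$ passes with probability at most $\exp(-\mu\epsilon m/4)$.

For the first part, store the sample and test all $2^{O(n^k)}$ formulas. For the second, one of the $S=O(n^k)$ terms has probability at least $\mu/S$ and no error. Test the terms one at a time on fresh examples, with $\mu/S$ in place of $\mu$. This takes a constant number of counters. ■

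Our main theorem shows that the first part is essentially optimal.

**Theorem 4** *For all integers $k,C\ge1$ and every $\eta>0$ there is $\mu_0>0$ such that the following holds for all sufficiently large $n$ and all $\mu\in[n^{-C},\mu_0]$. Consider any one-pass algorithm that reads at most $n^C$ examples and uses at most*
$$n^{k+1-\eta}/\mu$$
*bits. There is a distribution with $\Pr[b=1]=1/2$ on which*

1. *some $k$-CNF $c^*$ has $\Pr[c^*=1]\ge\mu$ and $\Pr[b=1\mid c^*=1]=1$, but*
2. *the algorithm has probability at most $n^{-C}$ of producing a function $h:\{0,1\}^n\to\{0,1\}$ with $\Pr[h=1]\ge n^{-C}$ and $\Pr[b=1\mid h=1]\ge\frac12+n^{-C}$.*

In particular, if $\mu=n^{-\alpha}$ for a fixed $\alpha>0$, then an algorithm with this much memory needs superpolynomially many examples.

**The hard distributions.** From now on labels are signs, with $+1$ standing for true. Let $d,K\ge1$ and $\ell\ge0$ be integers. Put $N=d^k$ and identify $[N]$ with $[d]^k$. An example is a tuple $\xi=(a,x,w,b)$, and the secret is a tuple $\theta=(z,s,e)$, where
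$$a\in[N]^K,\qquad x\in\{\pm1\}^{K\times d},\qquad w\in\{0,1\}^d,\qquad b\in\{\pm1\},$$
$$z\in\{\pm1\}^{K\times N},\qquad s\in[d]^K,\qquad e\in[d]^\ell .$$
We call $z$ the *long secret* and $\sigma=(s,e)\in\Sigma=[d]^{K+\ell}$ the *short secret*. Write
$$z_a=\prod_{i=1}^K z_{i,a_i},\qquad x_s=\prod_{i=1}^K x_{i,s_i},\qquad w_e=\prod_{i=1}^{\ell}w_{e_i}.$$
Let $U$ be the uniform distribution on examples, and define
$$D_\theta(\xi)=U(\xi)\,(1+\psi_\theta(\xi)),\qquad \psi_\theta(\xi)=b\,w_e\,x_s\,z_a .$$
Under $D_\theta$, the triple $(a,x,w)$ is uniform. The label is $x_sz_a$ when $w_e=1$, and is a fair coin otherwise.

Below, "distance" always means total variation distance. Sections 3 and 4 prove the following.

**Theorem 5** *Fix integers $k,C\ge1$ and $0<\eta\le1/5$. There is a constant $K$ such that the following holds for all sufficiently large $d$ and all $0\le\ell\le C\log d$. Consider a program of length at most $d^C$ with at most $2^\ell d^{\,k+1-5\eta}$ bits. Its final state on examples from $D_\theta$, for a uniformly random $\theta$, is within distance $d^{-C}$ of its final state on examples from $U$.*

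**Proof of Theorem 4:** Take $K$ from Theorem 5 with parameters $k$, $C'=6C$ and $\eta'=\min\{\eta,1\}/6$. Set
$$\mu_0=6^{-K},\qquad d=\lfloor n/(kK+K+1)\rfloor,\qquad \ell=\lfloor\log(\mu_0/\mu)\rfloor .$$
Then $0\le\ell\le C'\log d$ for large $n$.

Encode $x$ and $w$ directly as attributes. Encode each of the $k$ coordinates of each $a_i$ by $d$ indicator attributes, in the manner of Daniely and Shalev-Shwartz [3]. Pad with zeros to $n$ attributes. For a fixed $\alpha\in[d]^k$, the statement "$a_i\ne\alpha$" is now a clause of width $k$.

Let $c^*$ assert that $w_{e_i}=1$ for all $i$, that $x_{i,s_i}=1$ for all $i$, and that $a_i\neq\alpha$ whenever $z_{i,\alpha}=-1$. This is a $k$-CNF, and it forces $b=1$. Call $\theta$ *balanced* if at least a third of the entries in each row of $z$ are $+1$. A $1-o(1)$ fraction of secrets are balanced, and for these
$$\Pr[c^*=1]\ge2^{-\ell}2^{-K}3^{-K}\ge\mu .$$
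Also $\mathbb E[b]=0$ for every $\theta$, since $x_s$ is a uniform sign independent of $(a,w)$.

We claim that for uniform $\theta$, the output $h$ satisfies
$$\Pr\big[\ \mathbb E_{D_\theta}[b\,h]\ge n^{-2C}\ \big]\le n^{-C}/2. \tag{1}$$
It suffices to prove this for each fixed random string. Extend the resulting program so that it keeps its final state, reads $n^{5C}$ further examples, and accepts if the sum of $b\,h$ over them is at least $n^{3C}/2$. By Hoeffding's inequality it accepts with probability at most $\exp(-n^C/8)$ under $U$. Under $D_\theta$, conditioned on the event in (1), it rejects with probability at most $\exp(-n^C/8)$.

We have $n=O(d)$, $1/\mu=O(2^\ell)$ and $5\eta'<\eta$. So for large $n$ the extended program has length at most $d^{C'}$ and uses at most $2^\ell d^{\,k+1-5\eta'}$ bits. By Theorem 5, the probability in (1) is at most $d^{-6C}+2\exp(-n^C/8)$, which proves the claim.

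Any $h$ as in the second item of Theorem 4 has $\mathbb E[b\,h]\ge2n^{-2C}$. Averaging (1) over the balanced secrets gives the required distribution. ■

**Comparison to parity learning.** Neither factor of $x_sz_a$ would suffice alone. Take $k=1$ and $\ell=0$. If $z$ is known, then $O(\log d)$ stored examples determine $s$. If $s$ is known, then each example can be shortened to $(a,z_a)$, and $O(d)$ of these suffice for prediction. In both cases $O(d\log d)$ bits are enough.

The proof must therefore establish two claims together. As long as little is known about $z$, the examples reveal almost nothing about $\sigma$. As long as almost nothing is known about $\sigma$, each bit known about $z$ costs about $2^\ell d$ bits of memory. The first claim is the subject of Section 3, and the second of Section 4.

## 3 The long secret hides the short one

Fix $k,C,\eta$ as in Theorem 5. The constant $K$ will be chosen last, and $d$ is always sufficiently large in terms of all constants. All estimates are uniform over $0\le\ell\le C\log d$. We use the parameters
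$$m=d^C,\qquad M=2^\ell Nd^{1-5\eta},\qquad q=Nd^{-\eta},\qquad q'=d^{1-\eta},$$
$$\beta=2d^{-\eta K/2},\qquad g=\lceil Nd^{-3\eta}\rceil,\qquad u=2g+1 .$$
Here $q$ is the number of bits of $z$ that we can afford to reveal, and $u$ will bound the number that one state reveals.

We need Bonami's inequality [13, Theorem 9.21]: if $f$ is a real polynomial of degree at most $K$ in independent uniform signs, then $\|f\|_p\le(p-1)^{K/2}\|f\|_2$ for every real $p\ge2$. The following consequences are standard (cf. [8]).

**Lemma 6**

1. *If $z$ is drawn from a distribution that gives each value probability at most $2^{q-KN}$, then $\mathbb E_a\big|\mathbb E_z[z_a]\big|\le\beta$ for uniform $a$.*
2. *For every $\varphi:[d]^K\to[-1,1]$, we have $\Pr_x\big[\mathbb E_s[\varphi(s)x_s]>\beta\big]\le2^{-q'}$ for uniform $x$ and $s$.*

**Proof:** For the first part, let $\varphi(a)$ be the sign of $\mathbb E_z[z_a]$ and put $f(z)=\mathbb E_a[\varphi(a)z_a]$. Norms are taken under the uniform distribution. The monomials $z_a$ are orthonormal, so $\|f\|_2\le N^{-K/2}$, and hence $\|f\|_q\le(q/N)^{K/2}=\beta/2$. Under the given distribution,
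$$\mathbb E_z f\le(\mathbb E_z|f|^q)^{1/q}\le2\|f\|_q\le\beta .$$
For the second part, the same calculation gives $\|f\|_{q'}\le\beta/2$ for $f(x)=\mathbb E_s[\varphi(s)x_s]$. Apply Markov's inequality to $|f|^{q'}$. ■

Let $Y$ be a function of a sequence of examples. Its *null law* $Q$ is its law when the examples are drawn from $U$. Given a prior $\pi$ on secrets, we write $P$ for the joint law of $(Y,\theta)$ when $\theta\sim\pi$ and the examples are drawn from $D_\theta$. We say that $Y$ *hides $\sigma$ with error $\delta$* if the law of $(Y,\sigma)$ under $P$ is within distance $\delta$ of the product of $Q$ and the uniform distribution on $\Sigma$.

**Definition 7** *For $\Delta\ge0$, a prior is* $\Delta$-flat *if $\sigma$ is uniform and $\pi(z\mid\sigma)\le2^{\Delta-KN}$ for all $z,\sigma$. We say that $Y$ is* $(\Delta,\delta)$-safe *under $\pi$ if $P$ is within distance $\delta$ of a law $Q(y)\,\pi_y(\theta)$ in which every $\pi_y$ is $\Delta$-flat.*

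A $(\Delta,\delta)$-safe variable hides $\sigma$ with error $\delta$. Any function of it is also $(\Delta,\delta)$-safe, because a mixture of $\Delta$-flat priors is $\Delta$-flat.

**Lemma 8** *Let $\pi$ be $\Delta$-flat and let $\lambda\ge0$. Suppose that $Y$ hides $\sigma$ with error $\delta_1$, and that*
$$\Pr_P\big[P(Y\mid\theta)>2^\lambda Q(Y)\big]\le\delta_2 .$$
*Then $Y$ is $(\Delta+\lambda+1,\ \delta_1+\delta_2)$-safe.*

**Proof:** Delete from $P$ the pairs $(y,\theta)$ with $P(y\mid\theta)>2^\lambda Q(y)$. This removes mass at most $\delta_2$. Next, for each $(y,\sigma)$ whose remaining mass exceeds $Q(y)/|\Sigma|$, scale that mass down to $Q(y)/|\Sigma|$. This removes at most $\delta_1$ more. Finally, raise the mass of each $(y,\sigma)$ to exactly $Q(y)/|\Sigma|$ by adding mass uniformly over $z$.

The result is a probability distribution within distance $\delta_1+\delta_2$ of $P$. Under it $Y\sim Q$, and $\sigma$ is uniform and independent of $Y$. Each $z$ has conditional probability at most $(2^{\Delta+\lambda}+1)2^{-KN}$ given $(y,\sigma)$. ■

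**Lemma 9** *Under a $\Delta$-flat prior with $\Delta\le q$, a single example is $(\Delta+2,\beta)$-safe.*

**Proof:** By Lemma 6, the example hides $\sigma$ with error
$$\tfrac12\,\mathbb E_\sigma\mathbb E_{\xi\sim U}\big|\mathbb E[\psi_\theta(\xi)\mid\sigma]\big|\ \le\ \tfrac12\,\mathbb E_\sigma\mathbb E_a\big|\mathbb E[z_a\mid\sigma]\big|\ \le\ \beta .$$
Since $D_\theta\le2U$, Lemma 8 applies with $\lambda=1$ and $\delta_2=0$. ■

**Lemma 10** *Cut the stream into $p$ consecutive pieces at fixed positions. Let $Y_i$ be a function of the $i$th piece and of $Y_{<i}=(Y_1,\dots,Y_{i-1})$. Suppose that for every $i$ and every fixed value of $Y_{<i}$, the variable $Y_i$ is $(\Delta+iu,\delta)$-safe under every $(\Delta+(i-1)u)$-flat prior. Then $(Y_1,\dots,Y_p)$ is $(\Delta+pu,\,p\delta)$-safe under every $\Delta$-flat prior.*

**Proof:** We use induction on $i$. The pieces are independent given $\theta$, so $Y_i$ is generated from $(Y_{<i},\theta)$ by a fixed Markov kernel. Replace the law of $(Y_{<i},\theta)$ by the law that witnesses its safety. This changes the joint law with $Y_i$ by at most $(i-1)\delta$.

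Now $Y_{<i}$ has its null law, and given each of its values the secret is $(\Delta+(i-1)u)$-flat. Apply the hypothesis to each of these conditional priors, at a further cost of $\delta$. In the resulting law $(Y_1,\dots,Y_i)$ has its null law, and the secret is $(\Delta+iu)$-flat given each of its values. ■

## 4 The short secret limits what can be remembered

Lemma 10 lets the information about $z$ add up over the pieces of the stream. We now show that a program cannot retain this sum. Write $V_t$ for its state after reading $\xi_1,\dots,\xi_t$. For a program of length $T$ and a set $R\subseteq[T]$, define the *record*
$$Y_R=\big(V_T,\ (V_{t-1},\xi_t)_{t\in R}\big).$$

**Lemma 11** *Fix an integer $r\ge1$. Consider a prior $\pi$ and a program with $M$ bits and length $T\le m$. Suppose that every record $Y_R$ with $|R|\le r$ hides $\sigma$ with error $\delta$. Then*
$$\Pr_P\big[P(V_T\mid\theta)>2^{2g}Q(V_T)\big]\ \le\ 2(12d^{-\eta})^r+m^2\beta+2m^r\delta+d^{-\omega(1)} .$$

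**Proof:** For a final state $v$, let $G_v=\{\theta:P(v\mid\theta)>2^{2g}Q(v)\}$. We must bound $\Pr_P[\theta\in G_{V_T}]$. By the definition of $G_v$,
$$\sum_v\pi(G_v)\,Q(v)\ \le\ 2^{-2g}\sum_vP(v)\ =\ 2^{-2g}. \tag{2}$$

**Weights for a fixed target.** Fix $v$. Everything defined in this step depends on $v$. Let $Q_t$ be the null law of $V_t$, and put
$$\Lambda=\frac1{m\beta},\qquad A_t(y)=(1+1/m)^t\,\pi(G_v)\,Q_t(y).$$
We define nonnegative weights $F_t(y,\theta)$ for states $y$ at time $t$. At the initial state, $F_0(y,\theta)=\pi(\theta)\mathbf 1[\theta\in G_v]$, and at other states $F_0$ is zero.

Given $F_t$, call $\sigma$ *heavy* at $(t,y)$ if
$$\sum_zF_t(y,(z,\sigma))>\Lambda A_t(y)/|\Sigma| .$$
Let $F'_t(y,\theta)$ be zero if the short secret of $\theta$ is heavy at $(t,y)$, and $F_t(y,\theta)$ otherwise. Call an example $\xi$ *critical* at $(t,y)$ if
$$\sum_\theta F'_t(y,\theta)\,\psi_\theta(\xi)>A_t(y)/m .$$
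Finally, set
$$F_{t+1}(y',\theta)=\sum_{(y,\xi)\to y'}F'_t(y,\theta)\,D_\theta(\xi)\,2^{-w_e\cdot\mathbf 1[\xi\text{ is critical at }(t,y)]},$$
where the sum is over the pairs on which the program moves to $y'$. In words, we follow the computation, discard heavy short secrets, and halve the weight at each critical example with $w_e=1$.

We claim that for all $t$ and $y$,
$$\sum_\theta F_t(y,\theta)\le A_t(y). \tag{3}$$
This holds at $t=0$. Assume it at time $t$, and consider the total weight passed along one pair $(y,\xi)$. If $\xi$ is not critical, this weight is at most $U(\xi)(1+1/m)A_t(y)$. If $\xi$ is critical, it is at most $U(\xi)A_t(y)$, because $|\psi_\theta(\xi)|=w_e$ implies $(1+\psi_\theta(\xi))2^{-w_e}\le1$. Since $\sum_{(y,\xi)\to y'}Q_t(y)U(\xi)=Q_{t+1}(y')$, the claim follows at time $t+1$.

We draw two consequences for each $(t,y)$.

(a) *At most a $1/\Lambda$ fraction of the short secrets are heavy.* This is immediate from (3).

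(b) *An example drawn from $U$ is critical with probability at most $2^{-q'}$.* If $A_t(y)=0$, then by (3) no example is critical. Otherwise fix $a,w,b$ and put
$$\varphi(s)=\frac{d^K}{\Lambda A_t(y)}\sum_{z,e}F'_t(y,(z,s,e))\,b\,w_e\,z_a .$$
The heavy short secrets have been removed, so $|\varphi(s)|\le d^Kd^\ell/|\Sigma|=1$. The example is critical exactly when $\mathbb E_s[\varphi(s)x_s]>1/(m\Lambda)=\beta$. Lemma 6 now gives (b).

**Summing over targets.** On a complete run of the program, we use the definitions above for the target $v=V_T$ that the run reaches. Let $H$ be the event that $\sigma$ is heavy at $(t-1,V_{t-1})$ for some $t\in[T]$. Let $Z$ count the steps $t\in[T]$ at which $\xi_t$ is critical at $(t-1,V_{t-1})$ and has $w_e=1$.

Unrolling the recursion for the target $v$ gives
$$F_T(v,\theta)=\pi(\theta)\,\mathbf 1[\theta\in G_v]\ \mathbb E\big[\mathbf 1[V_T=v]\,\mathbf 1[\neg H]\,2^{-Z}\ \big|\ \theta\big].$$
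Sum over $\theta$ and $v$. By (2), (3) and $(1+1/m)^T\le3$,
$$\mathbb E_P\big[\mathbf 1[\theta\in G_{V_T}]\,\mathbf 1[\neg H]\,2^{-Z}\big]\le3\cdot2^{-2g}.$$
Therefore
$$\Pr_P[\theta\in G_{V_T}]\ \le\ 3\cdot2^{-g}+\Pr_P[H]+\Pr_P[Z\ge g]. \tag{4}$$
The first term is $d^{-\omega(1)}$. To bound the other two, we compare with the *null experiment*, in which the examples are drawn from $U$ and $\sigma$ is uniform and independent of them.

**The true short secret is rarely heavy.** Whether $\sigma$ is heavy at $(t-1,V_{t-1})$ for the target $V_T$ is determined by $(Y_{\{t\}},\sigma)$. By (a), this event has probability at most $1/\Lambda$ in the null experiment. Hence
$$\Pr_P[H]\le T(1/\Lambda+\delta)\le m^2\beta+m\delta. \tag{5}$$

**Few critical examples lie in the hidden event.** The binomial coefficient $\binom Zr$ is a sum of indicators, one for each $r$-element set $R\subseteq[T]$. The indicator for $R$ is determined by $(Y_R,\sigma)$. Writing $\mathbb E_0$ for expectation in the null experiment, we get
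$$\mathbb E_P\binom Zr\le\mathbb E_0\binom Zr+m^r\delta. \tag{6}$$

Let $B=\lceil2M/q'\rceil+1$, and note that $B\le4\cdot2^\ell Nd^{-4\eta}$. For a fixed target, (b) says that each step of the null experiment is critical with probability at most $2^{-q'}$, given the past. There are at most $2^M$ targets. So the probability that the run has at least $B$ critical steps for *some* target is at most
$$2^M(m2^{-q'})^B\le2^{M-Bq'/2}\le2^{-q'/2}.$$

Next, consider any $r$ distinct steps and the fraction of coordinates at which all $r$ of their strings $w$ equal 1. By Hoeffding's inequality and a union bound, this fraction is at most $2^{-r}+d^{-1/3}$ for all choices of the steps, except with probability $d^{-\omega(1)}$.

Fix a run on which neither of these two exceptional events occurs. In the null experiment the entries of $e$ are still independent and uniform. Any $r$ distinct steps therefore all have $w_e=1$ with probability at most
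$$(2^{-r}+d^{-1/3})^\ell\le2\cdot2^{-r\ell},$$
where we used $\ell\le C\log d$. On exceptional runs we use $\binom Zr\le m^r$. This gives
$$\mathbb E_0\binom Zr\le2\cdot2^{-r\ell}\binom Br+d^{-\omega(1)} .$$
We have $\binom Br\le(3B/r)^r$ and $\binom gr\ge(g/r)^r\ge1$. By (6) and Markov's inequality,
$$\Pr_P[Z\ge g]\le2\left(\frac{3B}{2^\ell g}\right)^r+m^r\delta+d^{-\omega(1)}\le2(12d^{-\eta})^r+m^r\delta+d^{-\omega(1)} .$$
Substituting this and (5) into (4) proves the lemma. ■

The two halves of the argument now fit together. Lemma 10 joins many short computations, and shows that their records hide $\sigma$. Lemma 11 then shows that the final state of the joined computation costs only $u$ bits of flatness, the same as a single piece. Put $L=\lceil d^\eta\rceil$.

**Lemma 12** *For all integers $j\ge0$ and $D\ge1$ there is $K_0$ such that the following holds for every fixed $K\ge K_0$ and all sufficiently large $d$. Let $0\le\Delta\le q-2jLu$. Under every $\Delta$-flat prior, the final state of every program with $M$ bits and length at most $\min\{L^j,m\}$ is $(\Delta+u,\,d^{-D})$-safe.*

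**Proof:** We use induction on $j$, for all $D$ at once. For $j=0$ the state is a function of one example. Lemma 9 suffices, with $K_0$ large enough that $\beta\le d^{-D}$.

Assume the statement for $j$, and let $D$ be given. Put $r=\lceil(D+1)/\eta\rceil$ and $D'=D+Cr+2$. Take $K_0$ large enough for the statement with parameters $(j,D')$, and also large enough that $m^2\beta\le d^{-D'}$. Let $\Delta\le q-2(j+1)Lu$, and consider a $\Delta$-flat prior and a program of length $T\le\min\{L^{j+1},m\}$.

Fix $R\subseteq[T]$ with $|R|\le r$. Cut the stream after every multiple of $L^j$, and immediately before and after every step in $R$. This gives at most $L+2r\le2L$ pieces, each of length at most $L^j$. A piece consisting of a step in $R$ reports its example. Every other piece reports the state at its end. The earlier reports determine the state at the start of each piece, and all the reports together determine $Y_R$.

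For $i\le2L$ we have $\Delta+(i-1)u\le q-2jLu$. So each report meets the hypothesis of Lemma 10 with error $d^{-D'}$. For a reported example this follows from Lemma 9, and for a reported state it follows from the induction hypothesis. Hence $Y_R$ hides $\sigma$ with error
$$\delta=2Ld^{-D'}\le d^{-D-Cr-1}.$$

This holds for every $R$ with $|R|\le r$, so Lemma 11 gives
$$\Pr_P\big[P(V_T\mid\theta)>2^{2g}Q(V_T)\big]=O(d^{-D-1}).$$
The case $R=\emptyset$ shows that $V_T$ hides $\sigma$ with error $\delta$. By Lemma 8 with $\lambda=2g$, the state $V_T$ is $(\Delta+u,\,O(d^{-D-1}))$-safe. For large $d$ the error is at most $d^{-D}$. ■

**Proof of Theorem 5:** Let $j=\lceil C/\eta\rceil$, so that $L^j\ge m$. For large $d$ we have $2jLu=O(Nd^{-2\eta})\le q$. The uniform prior is $0$-flat. Lemma 12 with $D=C$ shows that the final state is $(u,d^{-C})$-safe, and so it is within distance $d^{-C}$ of its null law. ■

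## 5 Applications to related learning problems

Juba connected condition search to DNF learning and to positive-reliable learning, and he introduced an agnostic variant of it. Our distributions give lower bounds for all three.

Recall that a *positive-reliable* learner with parameter $\gamma$ must have false-positive probability at most $\gamma$. Its false-negative probability must be within $\gamma$ of the best achieved by a concept with no false positives.

**Corollary 13** *For every integer $C\ge1$ and every $\eta>0$ there are constants $t\ge1$, $\gamma>0$ and $\epsilon\in(0,1/2)$ such that, for all sufficiently large $n$, no one-pass algorithm with at most $n^C$ examples and $n^{2-\eta}$ bits solves any of the following with probability $2/3$ on all distributions. The output may be an arbitrary Boolean function.*

1. *PAC-learn $t$-term DNF to error at most $1/2-n^{-C}$.*
2. *Learn conjunctions agnostically with excess error $\gamma$, or positive-reliably with parameter $\gamma$.*
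3. *Given that some disjunction has probability at least $1/2$ and conditional error at most $\epsilon$, find a condition with probability at least $n^{-C}$ and conditional error at most $(1+\gamma)\epsilon$.*

**Proof:** Use the distributions from the proof of Theorem 4 with $k=1$ and $\mu=\mu_0$, so that $\ell=0$. Put $t=4^K$, $\gamma=\mu_0/4$ and $\epsilon=(1-\mu_0)/2$. Since $\mathbb E[b]=0$, the classification error of a $\{0,1\}$-valued $h$ is $1/2-\mathbb E[b\,h]$. In each case we show that success on a balanced secret yields a function with $\mathbb E[b\,h]\ge n^{-2C}$, which contradicts (1).

For the first item, the label is the product of the $2K$ signs $x_{i,s_i}$ and $z_{i,a_i}$. Each setting of these signs is described by a conjunction, just as in the definition of $c^*$. So the label is computed by a DNF with at most $t$ terms, and a successful output has $\mathbb E[b\,h]\ge n^{-C}$.

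For the second, $c^*$ has no false positives and has error at most $1/2-\mu_0$. In either model, a successful output has error at most $1/2-\mu_0+2\gamma=1/2-\mu_0/2$.

For the third, flip the labels given to the algorithm. Let $p=\Pr[c^*=1]\in[\mu_0,1/2]$. The disjunction $\neg c^*$ has probability $1-p\ge1/2$ and conditional error $(1/2-p)/(1-p)\le\epsilon$. A successful output $h$ has conditional error at most $1/2-\mu_0/4$. In terms of the original labels, $\mathbb E[b(1-h)]\ge\mu_0n^{-C}/2$, so the algorithm that outputs $1-h$ contradicts (1). ■

For constant $t$ and constant accuracy, each of these tasks can be solved by storing $O(n)$ examples. The exponent 2 is therefore optimal.

## 6 Directions for future work

The restriction to one pass is essential to Theorem 5. Take $k=1$ and $\ell=0$. In a first pass, store the indices $a$ of $Kd+1$ examples. By linear dependence, some nonempty subset of these examples has $\prod z_a=1$ for every $z$. In a second pass, multiply the arrays $x$ of that subset entrywise, and multiply their labels. This produces a uniform array $X$ together with $X_s$. Running $O(\log d)$ such batches identifies $s$ with $O(d\log^2d)$ bits. We do not know whether other distributions force nearly quadratic memory for conjunctive conditions in several passes.

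A second question concerns the quantifiers. Our constant $\mu_0$ shrinks as the exponent $C$ of the sample size grows, and we have not tried to optimize this dependence. Is there one fixed $\mu>0$ for which nearly quadratic memory is needed at every polynomial sample size? A related question is whether the factor $1+\gamma$ in Corollary 13 can be replaced by a large constant. That would require hard distributions whose best disjunction has small conditional error, whereas in ours this error is close to $1/2$.
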